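# A Line-search-free Method with Optimal Complexity for Adaptive Decentralized Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a connected graph minimize an average of convex, locally smooth losses, using gradients only and knowing no problem or network constant. Chen, Kuruzov and Scutari recently gave a line-search-free method for this task with complexity $O(L/\varepsilon)$. We give a deterministic line-search-free method that needs $O(R\sqrt{\Lambda/\varepsilon})$ communication rounds, plus an additive term logarithmic in $1/\varepsilon$. Here $R$ is the initial distance to a solution, and $\Lambda$ is at most the smoothness $L$ along the trajectory divided by the spectral gap. The leading term has no logarithmic factor and matches the lower bound for methods that know all constants. The primal and dual iterates converge, and the error after $k$ rounds is $o(1/k^2)$. A neighbor-only version has the same leading term and needs no boundedness assumption. With a short randomized initialization, the number of gradient evaluations has optimal order as well.

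## I. Introduction

A network of $m$ agents seeks a solution of

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x).\tag{P}$$

The loss $f_i$ is convex, locally smooth, and known to agent $i$ alone. Vectors travel only along the edges of a fixed undirected graph.

Let $L$ be the smoothness constant of the losses, $\chi$ the inverse spectral gap of the gossip matrix, and $R$ the initial distance to a solution. In the worst case, black-box methods need $\Omega(R\sqrt{\chi L/\varepsilon})$ rounds and $\Omega(R\sqrt{L/\varepsilon})$ gradient steps to reach accuracy $\varepsilon$ [2]. **Tuned** methods attain the optimal dependence on $L$, $\chi$ and $\varepsilon$, but they take $L$ and $\chi$ as inputs and assume global smoothness. Existing **adaptive** methods remove these requirements, but have complexity of order $1/\varepsilon$. We show that adaptivity is compatible with the optimal leading term.

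### A. Literature review

In **centralized** optimization, Malitsky and Mishchenko [3] showed that differences of past gradients suffice to choose stepsizes under local smoothness. Accelerated line-search-free methods followed [4], [5]. One can run a centralized method on a network by averaging accurately at every iteration, but this multiplies the communication cost by a logarithmic factor.

Among **tuned decentralized** methods for convex losses, the penalty method of [6] is optimal up to a logarithm. Accelerated gradient tracking with Chebyshev mixing [7] removes that logarithm.

Many **adaptive decentralized** methods use backtracking [8]–[10]. Their rate for merely convex losses is $O(1/k)$ [9], [10]. The closest work is that of Chen, Kuruzov and Scutari [1], which needs neither line-searches nor function values. With a global scalar average at every iteration, [1, Theorem 1] proves convergence of the iterates and an ergodic complexity $O(L/\varepsilon)$, with $L$ restricted to the convex hull of the trajectory. The neighbor-only counterpart [1, Theorem 3] assumes bounded iterates and has an unquantified initial delay. Soe [11] has since given a line-search-free method for composite losses, also with scalar aggregation and an ergodic $O(1/k)$ rate.

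### B. Main contributions

*1. Algorithm design.* Algorithm 1 uses neighbor exchanges and global scalar operations, as does the main method of [1]. It evaluates no function value and never retries a step. Algorithm 2 uses neighbor exchanges only. It needs no identifiers and no bound on the size or diameter of the graph.

*2. A secant rule for the network.* The consensus penalty is set by one quotient: the curvature of the losses along the current disagreement, divided by the Laplacian energy of that disagreement. The quotient measured at the end of one stage controls the *next* stage, even if it underestimates the worst case. Exact agreement is therefore needed only logarithmically often.

*3. Convergence guarantees.* Theorem 1 replaces the $O(L/\varepsilon)$ of [1, Theorem 1] by a bound with leading term $O(R\sqrt{\Lambda/\varepsilon})$, and retains sequence convergence. The constant $\Lambda$ is at most $\chi L$ and can be smaller by a factor of order $m$. Corollary 1 adds the optimal gradient count. Theorem 2 gives the same rate with neighbor exchanges only, with an explicit delay and without assuming bounded iterates.

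Several ingredients are classical. The outer loop is modeled on the proximal method of multipliers [12], with a relative-error step as in [13] and geometrically decreasing regularization as in [14]. A tuned decentralized augmented Lagrangian method appears in [15]. The inner loop is accelerated dual averaging [16], [17], with secant estimates in the spirit of [3] and a telescoping argument familiar from adaptive online learning [18]. Other borrowed tools are credited where they appear.

## II. Algorithm Design and Convergence Analysis

We work under the assumptions that [1] makes for convex losses.

**Assumption 1 (Losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla f_i$ is Lipschitz on bounded sets. The function $f$ attains its minimum $f^*$.

**Assumption 2 (Network).** The graph is undirected and connected, with $m\ge2$. The matrix $\widetilde W$ is symmetric and doubly stochastic. Its entries are positive on the diagonal and on edges, and zero elsewhere.

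Set $W=(I+\widetilde W)/2$ and $H=I-W$, so that $0\preceq H\preceq I$. Let

$$\chi=\frac1{1-\lambda_2(W)},\qquad \Theta=\log(2m\chi),\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}m,$$

and let $d_{\mathcal G}$ be the diameter of the graph.

Agent $i$ holds row $x_i$ of a matrix $X\in\mathbb R^{m\times d}$, and $\bar x$ denotes the mean of the rows. The matrix is *consensual* if all its rows are equal. We write $|\cdot|$ for the Euclidean norm of a vector. For matrices we use the normalized quantities

$$\langle X,Y\rangle=\frac1m\sum_i x_i^\top y_i,\qquad \|X\|^2=\langle X,X\rangle,\qquad \|X\|_H^2=\langle X,HX\rangle,\qquad F(X)=\frac1m\sum_i f_i(x_i).$$

In this inner product, the rows of $\nabla F(X)$ are the local gradients $\nabla f_i(x_i)$.

In one *round*, each agent sends $O(1)$ vectors to its neighbors. In this section the agents can also compute global averages and maxima of scalars. For $a\ge0$, $\operatorname{est}(a)$ denotes a number in $[a,2a]$ that is common to all agents. Here one may take $\operatorname{est}(a)=a$; the slack is used in Section III.

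We fix $c=2^{13}$ and $\delta=2^{-15}$. Constants hidden in $O(\cdot)$ are absolute.

### A. Secant-based acceleration of a proximal subproblem

Given a center $C$, a multiplier $D$, a penalty $\rho>0$ and a proximal weight $\mu>0$, define

$$\Phi(X)=F(X)+\langle D,X\rangle+\frac\rho2\|X\|_H^2+\frac\mu2\|X-C\|^2.\tag{1}$$

Let $\widehat X$ be its minimizer, and let $r>0$ be a radius supplied by the outer loop. Put $A_t=t(t+1)/2$, $X_0=Z_0=C$ and $S_0=0$. For $t=1,2,\dots$, compute

$$\begin{aligned}
Y_t&=\frac{A_{t-1}X_{t-1}+tZ_{t-1}}{A_t},& S_t&=S_{t-1}+t\nabla\Phi(Y_t),\\
Z_t&=C-\frac{S_t}{c\,b_t},& X_t&=\frac{A_{t-1}X_{t-1}+tZ_t}{A_t},
\end{aligned}\tag{2}$$

where $b_t=\ell_t+\rho+\mu$. The curvature estimate starts at

$$\ell_1=\max\{\rho,\ \operatorname{est}(\|\nabla\Phi(C)\|)/r-\rho-\mu\}.$$

After iteration $t$, agent $i$ forms the ratios $|\nabla f_i(y)-\nabla f_i(y')|/|y-y'|$ for its rows of the pairs $(Y_t,X_t)$ and $(X_t,Y_{t+1})$. We use the convention $0/0=0$ throughout. Then $\ell_{t+1}$ is the least of $\ell_t,2\ell_t,4\ell_t,\dots$ that bounds all these ratios. The new value affects only later steps. An iteration costs one round, two local gradients and one scalar maximum.

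The run stops at the first $T\ge1$ with

$$\delta^2\mu A_T\ge32\,c\,b_{T+1}.\tag{3}$$

With $\overline Y=\sum_{t\le T}tY_t/A_T$, it returns

$$X=X_T,\qquad \ell=\ell_{T+1},\qquad G=\frac1{A_T}\sum_{t\le T}t\nabla F(Y_t),\qquad \widetilde B=C-\frac{G+D+\rho H\overline Y}\mu.\tag{4}$$

**Lemma 1.** Suppose $\|\widehat X-C\|\le r/2$. Then all $X_t,Y_t,Z_t$ lie within $8r$ of $C$, the run stops, and:

1. $\Phi(X)-\Phi(\widehat X)\le\delta^2\mu r^2/32$;
2. $F(Y)\ge F(X)+\langle G,Y-X\rangle-\delta^2\mu r^2/2$ for every $Y$;
3. $\|\widetilde B-X\|\le\delta r$.

*Proof.* See Appendix A.

### B. Reaching agreement without the spectral gap

We combine polynomial gossip that is independent of the gap (cf. [19]) with a max–min stopping test (cf. [20]). Define the Fejér polynomial $p_n$, of degree $n-1$, and the matrix $P_N$ by

$$p_n(\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2,\qquad P_N=\prod_{i\ge1}p_{\lceil N/i^2\rceil}(H).$$

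Since $p_1=1$, the product is finite, and its degree is at most $2N$. Moreover $p_n(0)=1$ and

$$\max\{0,\,1-n^2\lambda/3\}\le p_n(\lambda)\le\min\{1,\,1/(n^2\lambda)\},\qquad 0<\lambda\le1.\tag{5}$$

The routine $\texttt{Mix}(X,\eta)$ tries $N=1,2,4,\dots$ in turn. For each $N$, the agents compute $P_NX$. They then obtain the coordinatewise maximum $u$ and minimum $u'$ of its rows by *flooding*, that is, by repeatedly taking extrema over neighborhoods. When $|u-u'|\le\eta$, the routine returns $P=P_N$ and the consensual matrix $U=\mathbf 1u^\top$.

**Lemma 2.** The matrix $P$ is symmetric, with $P\mathbf 1=\mathbf 1$ and $0\preceq P\preceq I$. The output satisfies $\|U-PX\|\le\eta$ and $|u-\bar x|\le\eta$. If $\|\Pi X\|\le\kappa\eta$ with $\kappa\ge1$, the routine stops with $N=O(\sqrt\chi\log^2(2m\kappa))$. A flood is complete after $d_{\mathcal G}=O(\sqrt\chi\log 2m)$ rounds.

*Proof.* See Appendix B.

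### C. Adaptive penalty selection

Lemma 1 shows that $G$ is an approximate subgradient of $F$ at $X$. To transfer this property to a consensual point $U$, we reflect $U$ through $X$ and measure

$$\Delta(X,U)=\langle\nabla F(U)-\nabla F(2X-U),\,U-X\rangle\ge0.\tag{6}$$

The transfer doubles the existing error and adds at most $\Delta(X,U)$. A penalty proportional to $\Delta(X,U)/\|X\|_H^2$ makes this loss small on the scale of the next subproblem. This leads to the following method.

---

**Algorithm 1: Accelerated method with secant penalty**

**Data:** a common point $x^0$, such as the origin, and arbitrary $\rho_0,r_0>0$.

**(S.0) Initialization.** Set $U^0=C^0=\mathbf 1(x^0)^\top$, $D^0=0$, $V^0=\nabla F(U^0)$ and $\mu_0=\rho_0+4\operatorname{est}(\|V^0\|)/r_0$. Report $x^0$.

**For** stages $j=0,1,\dots$ **do:**

**(S.1) Accelerated run.** Run (2)–(4) with $(C^j,D^j,\rho_j,\mu_j,r_j)$ to obtain $X,\ell,G,\widetilde B$.

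**(S.2) Agreement.** With $\eta=\min\{\delta r_j,\operatorname{est}(\|X\|_H)\}$, compute
$$(P,U^{j+1})=\texttt{Mix}(X,\eta),\qquad C'=PC^j,\qquad B=P\widetilde B.$$
Write $w_j=\|U^{j+1}-C'\|$.

**(S.3) Parameter selection.** Set
$$\rho_{j+1}=\max\Big\{\ell,\ \delta^{-2}\operatorname{est}\Big(\frac{\Delta(X,U^{j+1})}{\|X\|_H^2}\Big)\Big\},\qquad q_j=\frac{\rho_{j+1}}{\rho_j},$$
$$\mu_{j+1}=\frac{q_j\mu_j}4,\qquad r_{j+1}=\frac{r_j}4+18\operatorname{est}(w_j).$$

**(S.4) Multiplier and center.** Set $V^{j+1}=\mu_j(C'-B)$ and $D^{j+1}=V^{j+1}-G$. If $q_j\le2$ and $\operatorname{est}(w_j)\ge8\delta r_j$, *move* the center to $C^{j+1}=B$. Otherwise set $C^{j+1}=C'$.

**(S.5) Output.** If $\mu_{j+1}\le\min_{i\le j}\mu_i$, report the common row of $U^{j+1}$.

---

Since $\ell\ge\rho_j$, we always have $q_j\ge1$.

*On the scalar operations.* Each stage uses $O(1)$ global averages. Each round uses at most one global maximum, either to update $\ell_t$ or to detect the end of a flood. Both operations are available in the broadcast model of [1].

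The analysis rests on an invariant that holds whatever curvature a stage encounters.

**Lemma 3.** Let $\gamma_0=0$ and $\gamma_{j+1}=8\delta^2\mu_{j+1}r_j^2$. For every $j$, we have $\mathbf 1^\top D^j=0$ and

$$F(Y)+\langle D^j,Y\rangle\ge F(U^j)+\langle V^j,Y-U^j\rangle-\gamma_j\quad\text{for all }Y,\tag{7}$$

$$\|U^j-C^j\|+2\|V^j\|/\mu_j+\sqrt{2\gamma_j/\mu_j}\le r_j/2.\tag{8}$$

The hypothesis of Lemma 1 holds at every stage.

**Lemma 4.** Let $x^*$ be any minimizer of $f$. Put $X^*=\mathbf 1(x^*)^\top$, $R_j=\|C^j-X^*\|$ and $\bar r=648(R_0+r_0)$. Then $R_{j+1}\le R_j$ for all $j$, and $R_{j+1}^2\le R_j^2-w_j^2/4$ whenever the center moves. Furthermore,

$$r_j\le\bar r,\qquad F(U^j)-f^*\le\mu_jr_j\bar r.\tag{9}$$

The points at which gradients are evaluated form a bounded set.

*Proof of Lemmas 3 and 4.* See Appendix C.

### D. Convergence guarantees

Let $L_i$ be the Lipschitz constant of $\nabla f_i$ on the convex hull of the points where agent $i$ evaluates it. It is finite by Lemma 4. Put $L=\max_iL_i$ and

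$$\Lambda=\max\Big\{\sum_iL_i\xi_i^2:\ \xi\in\mathbb R^m,\ \mathbf 1^\top\xi=0,\ \xi^\top H\xi\le1\Big\}.\tag{10}$$

Then $L/4\le\Lambda\le\chi L$, where the lower bound follows by taking $\xi=\Pi e_i$. Let $R$ be the distance from $x^0$ to the solution set, and define

$$J_\varepsilon=\log\Big(2+\frac{\mu_0(\Lambda+\rho_0)(R+r_0)^2}{\rho_0\,\varepsilon}\Big).$$

Denote by $x^k$ the last point reported within $k$ rounds.

**Theorem 1 (accelerated rate).** Under Assumptions 1 and 2, Algorithm 1 has the following properties for all $\rho_0,r_0>0$.

**(a) Sequence convergence.** There is a minimizer $x^*$ such that $U^j$, $C^j$ and all inner iterates converge to $X^*=\mathbf 1(x^*)^\top$. Also $D^j\to-\nabla F(X^*)$.

**(b) Complexity.** We have $f(x^k)-f^*\le\varepsilon$ for all $k\ge N_\varepsilon$, where

$$N_\varepsilon=O\Big((R+r_0)\sqrt{\frac{\Lambda+\rho_0}\varepsilon}+\sqrt\chi\,\Theta^2J_\varepsilon\Big).\tag{11}$$

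Each agent evaluates $O(1)$ gradients per round.

**(c) Asymptotic rate.** On every fixed instance, $f(x^k)-f^*=o(1/k^2)$.

*Proof.* See Appendix D.

All agents hold exactly the same $x^k$. At such a point, the merit function of [1, Theorem 1] equals $m(f(x^k)-f^*)$, so the two theorems bound the same error.

Choosing $\rho_0$ and $r_0$ too small affects only the logarithm $J_\varepsilon$. For any $\rho_0\le\chi L$ and $r_0\le R$, the leading term of (11) is $O(R\sqrt{\chi L/\varepsilon})$. This is the order of the lower bound in [2]. That bound is proved by tracking the spread of nonzero coordinates, so it also covers the coordinatewise extrema used in $\texttt{Mix}$.

The gradient count can be made optimal at the same time. The agents first run the random probe of Appendix F, which selects an integer $n$. They then replace $H$ by $(I-p_{2n}(H))^2$ everywhere except in $\texttt{Mix}$.

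**Corollary 1 (gradients and rounds).** Fix $\beta\in(0,1)$. With probability at least $1-\beta$, the modified method satisfies (a) and (c). On the same event, its reported points have error at most $\varepsilon$ after

$$O\Big((R+r_0)\sqrt{\tfrac{L+\rho_0}\varepsilon}+J_\varepsilon\Big)\quad\text{gradients per agent, and}$$

$$O\Big(\sqrt\chi\,\Big[(R+r_0)\sqrt{\tfrac{L+\rho_0}\varepsilon}+\Theta^2J_\varepsilon+\log\tfrac1\beta\Big]\Big)\quad\text{rounds}.$$

*Proof.* See Appendix F.

## III. Beyond Global Scalar Operations

We remove the scalar channel in two steps.

**Averages.** Every argument of $\operatorname{est}$ is a square root or a ratio of averages of nonnegative local terms. For $\Delta$ this follows from monotonicity of $\nabla f_i$. For $\|X\|_H$ it follows from
$$\|X\|_H^2=\frac1{2m}\sum_{i,i'}W_{ii'}|x_i-x_{i'}|^2.$$
Given local terms $a\in\mathbb R_+^m$, the agents compute $P_Na$ for $N=1,2,4,\dots$ and flood its extrema. They stop when the maximum is at most $1.1$ times the minimum. The two extrema enclose the average, which gives valid values of $\operatorname{est}$.

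We call Algorithm 1 with this rule the *reference run*. Theorem 1 applies to it.

**Maxima.** The reference run needs coordination only at three kinds of *events*: a flood, an increase of $\ell_t$, and the end of an inner run. Its rounds outside floods are called *ordinary*. Increases of $\ell_t$ are rare, so the agents can proceed as if none were due and roll back when they learn otherwise. This is the device of optimistic simulation [21].

---

**Algorithm 2: Neighbor-only version**

**For** phases $s=1,2,\dots$, each lasting $2^s$ rounds, restart the reference run from (S.0). Allot $\tau_e=\lceil2^s/(8e^2)\rceil$ rounds to the $e$-th event of the phase.

**(S.1) Floods.** Flood for exactly $\tau_e$ rounds.

**(S.2) Curvature increases.** Iterate (2) with the current estimate. An agent whose secants require $\ell_{t+1}>\ell_t$ issues the pair ($t$, required value). Agents relay the known pair with the smallest $t$, and among those the one with the largest value. Exactly $\tau_e$ rounds after iteration $t$, they restore their state at the end of that iteration, install the value, and erase all pairs.

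**(S.3) End of an inner run.** When (3) holds for the current estimate, wait $\tau_e$ rounds while relaying pairs. If a pair arrives or is already held, (S.2) applies. Otherwise continue.

**(S.4) Output.** At the end of the phase, each agent outputs the last point it reported in that phase.

An agent that meets an undefined operation, or a missing or mismatched message, stays idle until the next phase.

---

In the next theorem, $\Lambda$ and $N_\varepsilon$ refer to the reference run. Put $\Gamma=\log\big(2\mu_0(\Lambda+\rho_0)/\rho_0^2\big)$.

**Theorem 2 (neighbor-only accelerated rate).** Under Assumptions 1 and 2, there is

$$K=O\big(\sqrt\chi\,\Theta^3(\Theta+\Gamma)^2\big)$$

such that, after any $k\ge K$ rounds of Algorithm 2, all agents have the same latest output $x^k$. Moreover:

**(a) Sequence convergence.** The outputs $x^k$ converge to a minimizer of $f$.

**(b) Complexity.** We have $f(x^k)-f^*\le\varepsilon$ for all $k\ge\max\{K,8N_\varepsilon\}$.

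**(c) Asymptotic rate.** On every fixed instance, $f(x^k)-f^*=o(1/k^2)$.

With the random probe, Algorithm 2 attains both leading terms of Corollary 1 with probability at least $1-\beta$. The additive terms are then $O\big(K+\sqrt\chi\,(\Theta^2J_\varepsilon+\log(1/\beta))\big)$.

*Proof.* See Appendices E and F.

## IV. An Example and Limitations

Consider a ring with weights $1/3$. Suppose that $f_1$ is $m$-smooth and the other losses are $1$-smooth. Then $\chi$ has order $m^2$, and the pseudoinverse of $H$ has diagonal entries of order $m$. From (10),
$$\Lambda\le\chi+m(H^\dagger)_{11}=O(m^2).$$
For small $\rho_0$ and $r_0$, the leading term of (11) is therefore $O(mR/\sqrt\varepsilon)$. A bound in terms of $\chi$ and the largest smoothness constant gives $m^{3/2}R/\sqrt\varepsilon$. Tuned methods for strongly convex problems exploit unequal curvature in related ways [22], [23]. Here the gain needs no knowledge of which agent has the large constant.

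Our results concern complexity order. The absolute constants are very large, and we report no experiments. The curvature estimates never decrease, whereas the stepsizes of [1] can grow again. The additive terms can dominate at low accuracy and are not claimed to be optimal. We do not revisit the linear rates of [1] for strongly convex losses.

## Appendix A. Proof of Lemma 1

**The basic estimate.** Put $b_0=b_1$ and

$$h_t(Y)=\sum_{s\le t}s\big[\Phi(Y_s)+\langle\nabla\Phi(Y_s),Y-Y_s\rangle\big].$$

This function is affine with gradient $S_t$, and $h_t\le A_t\Phi$. The function $h_t+\frac{cb_t}2\|\cdot-C\|^2$ is minimized at $Z_t$, with value $m_t=h_t(C)-\|S_t\|^2/(2cb_t)$. Since $b_t\ge b_{t-1}$,

$$m_t\ge m_{t-1}+\frac{cb_{t-1}}2\|Z_t-Z_{t-1}\|^2+t\big[\Phi(Y_t)+\langle\nabla\Phi(Y_t),Z_t-Y_t\rangle\big].$$

By construction, $b_{t+1}$ bounds the secant ratios of $\nabla\Phi$ on the pairs $(Y_t,X_t)$ and $(X_t,Y_{t+1})$. Convexity gives

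$$\Phi(X_t)\le\Phi(Y_t)+\langle\nabla\Phi(X_t),X_t-Y_t\rangle\le\Phi(Y_t)+\langle\nabla\Phi(Y_t),X_t-Y_t\rangle+b_{t+1}\|X_t-Y_t\|^2.$$

Multiply by $A_t$ and substitute $A_tX_t=A_{t-1}X_{t-1}+tZ_t$. The linearization of $\Phi$ at $Y_t$, evaluated at $X_{t-1}$, is at most $\Phi(X_{t-1})$. Also $A_t\|X_t-Y_t\|^2\le2\|Z_t-Z_{t-1}\|^2$. Since $c\ge4$, we obtain

$$A_t\Phi(X_t)-m_t\le A_{t-1}\Phi(X_{t-1})-m_{t-1}+2(b_{t+1}-b_{t-1})\|Z_t-Z_{t-1}\|^2.\tag{12}$$

**Boundedness.** We prove $\|Z_t-C\|\le8r$ by induction. The choice of $\ell_1$ gives $\|Z_1-C\|\le r/c$.

Suppose the claim holds up to $t$. The points $X_s$ and $Y_{s+1}$ for $s\le t$ are convex combinations of $Z_0,\dots,Z_t$, so they lie in the same ball. Summed up to $t$, the last terms of (12) are at most $1024\,b_{t+1}r^2=cb_{t+1}r^2/8$. With $\sigma_t=\|S_t\|/(cb_{t+1})$, this yields

$$A_t\Phi(X_t)\le h_t(C)+cb_{t+1}\big(r^2/8-\sigma_t^2/2\big).\tag{13}$$

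We also have $h_t(C)\le A_t\Phi(\widehat X)+\|S_t\|r/2$. Hence

$$0\le A_t\big(\Phi(X_t)-\Phi(\widehat X)\big)\le cb_{t+1}\big(\sigma_tr/2+r^2/8-\sigma_t^2/2\big).\tag{14}$$

It follows that $\sigma_t\le3r/2$. The same bound holds for $\sigma_{t-1}$.

Next, write

$$S_{t+1}=S_t+\tfrac{t+1}t(S_t-S_{t-1})+(t+1)\big(\nabla\Phi(Y_{t+1})-\nabla\Phi(Y_t)\big).$$

We have $X_t-Y_t=\frac2{t+1}(Z_t-Z_{t-1})$ and $Y_{t+1}-X_t=\frac2{t+2}(Z_t-X_t)$. So the last term has norm at most $64\,b_{t+1}r$. Therefore

$$\|Z_{t+1}-C\|=\frac{\|S_{t+1}\|}{cb_{t+1}}\le3\sigma_t+2\sigma_{t-1}+\frac{64r}c\le8r.$$

This completes the induction. By local smoothness, $b_t$ is bounded, so (3) eventually holds.

**The three conclusions.** Let $\theta=\delta^2/32$, so that $cb_{T+1}/A_T\le\theta\mu$. The last factor in (14) is at most $r^2/4$, which proves item 1.

From (13) and $h_T(C)\le h_T(X)+8r\|S_T\|$, we get

$$\Phi(X)-h_T(X)/A_T\le13\,\theta\mu r^2.$$

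The left side is the average, with weights $t/A_T$, of

$$\big[F(X)-F(Y_t)-\langle\nabla F(Y_t),X-Y_t\rangle\big]+\frac\rho2\|X-Y_t\|_H^2+\frac\mu2\|X-Y_t\|^2.$$

All three terms are nonnegative. The average of the first is thus at most $13\theta\mu r^2\le\delta^2\mu r^2/2$. Averaging the inequalities $F(Y)\ge F(Y_t)+\langle\nabla F(Y_t),Y-Y_t\rangle$ now gives item 2.

The third term and Jensen's inequality give $\|X-\overline Y\|\le\sqrt{26\theta}\,r$. Since $\widetilde B=\overline Y-S_T/(\mu A_T)$,

$$\|\widetilde B-X\|\le\big(\sqrt{26\theta}+3\theta/2\big)r\le\delta r.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

The upper bounds in (5) follow from $|\sin n\varphi|\le\min\{1,n|\sin\varphi|\}$. For the lower bound, let $\lambda=\sin^2\varphi$ and use

$$p_n(\lambda)=1-\frac2{n^2}\sum_{a,b=0}^{n-1}\sin^2((a-b)\varphi)\ge1-\frac{2\lambda}{n^2}\sum_{a,b=0}^{n-1}(a-b)^2\ge1-\frac{n^2\lambda}3.$$

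The stated properties of $P$ follow from (5) and $p_n(0)=1$. The rows of $PX$ and their mean $\bar x$ lie in the box with corners $u'$ and $u$. This gives both error bounds.

The nonzero eigenvalues of $H$ are at least $1/\chi$. By (5), a factor of $P_N$ with index at least $2\sqrt\chi$ is at most $1/4$ on these eigenvalues. There are at least $h=\lfloor(N/(2\sqrt\chi))^{1/2}\rfloor$ such factors. Thus

$$|u-u'|\le\sqrt{2m}\,\|\Pi P_NX\|\le\sqrt{2m}\,4^{-h}\kappa\eta,$$

which gives the bound on $N$.

For the diameter we follow [24]. Take $n=\lceil2\sqrt\chi\rceil$ and the least $h$ with $4^h>m$. Then $p_n(H)^h$ differs from $\mathbf 1\mathbf 1^\top/m$ by less than $1/m$ in operator norm. All its entries are therefore positive, so $d_{\mathcal G}\le nh$. $\blacksquare$

## Appendix C. Proofs of Lemmas 3 and 4

Write $a_j=\|U^j-C^j\|$, $v_j=\|V^j\|/\mu_j$ and $g_j=\sqrt{2\gamma_j/\mu_j}$. Note that $g_{j+1}=4\delta r_j$. Within stage $j$ we drop the index, and mark the next stage by $+$.

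**Proof of Lemma 3.** At $j=0$, (7) is convexity and (8) follows from the choice of $\mu_0$. Assume (7), (8) and $\mathbf 1^\top D=0$ at stage $j$.

*Step 1: control of the subproblem.* Insert (7) into (1) and complete the square:

$$\Phi(Y)\ge F(U)-\gamma-\langle V,U-C\rangle-\frac{\|V\|^2}{2\mu}+\frac\mu2\Big\|Y-C+\frac V\mu\Big\|^2+\frac\rho2\|Y\|_H^2.\tag{15}$$

Since $U$ is consensual, $\Phi(U)=F(U)+\mu a^2/2$. Subtracting this and using $\|U-C+V/\mu\|\le a+v$ gives

$$\Big\|Y-C+\frac V\mu\Big\|^2+\frac\rho\mu\|Y\|_H^2\le(a+v+g)^2+\frac2\mu\big(\Phi(Y)-\Phi(U)\big).$$

Taking $Y=\widehat X$ gives $\|\widehat X-C\|\le a+2v+g\le r/2$. So Lemma 1 applies. Taking $Y=X$ and using item 1 of that lemma gives

$$\rho\|X\|_H^2\le\mu r^2.\tag{16}$$

We also have $\|\Pi X\|\le\|X-U\|\le17r/2$ and $\|\Pi X\|\le\sqrt\chi\|X\|_H$. Hence Lemma 2 applies with $\kappa=9/\delta+\sqrt\chi$. Together with item 3 of Lemma 1, it gives

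$$\|X-U^+\|\le9r,\qquad\|B-U^+\|\le2\delta r.\tag{17}$$

*Step 2: the new lower model.* Let $X'=2X-U^+$ and $\Delta=\Delta(X,U^+)$. Convexity gives

$$F(U^+)+F(X')-2F(X)\le\Delta.$$

Item 2 of Lemma 1 at $Y=X'$ then yields

$$F(U^+)\le F(X)+\langle G,U^+-X\rangle+\delta^2\mu r^2/2+\Delta.$$

Using item 2 once more, we obtain for every $Y$

$$F(Y)\ge F(U^+)+\langle G,Y-U^+\rangle-\delta^2\mu r^2-\Delta.\tag{18}$$

By (S.3) and (16),
$$\Delta\le\delta^2\rho^+\|X\|_H^2\le q\delta^2\mu r^2.$$
This also holds when $\|X\|_H=0$, since then $U^+=X$. The total error in (18) is thus at most $2q\delta^2\mu r^2=\gamma^+$.

By (4), $V^+=P(G+D+\rho H\overline Y)$. Hence $\mathbf 1^\top D^+=\mathbf 1^\top(V^+-G)=0$. Adding $\langle D^+,Y\rangle=\langle D^+,Y-U^+\rangle$ to (18) proves (7) at stage $j+1$.

*Step 3: the new radius.* If the center moves, then $w\ge4\delta r$, and (17) gives $a^+\le2\delta r\le w$. Otherwise $a^+=w$. In both cases, $v^+=4\|C'-B\|/q\le4(w+2\delta r)$. Therefore

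$$a^++2v^++g^+\le9w+20\delta r\le r^+/2,$$

which is (8) at stage $j+1$. $\blacksquare$

**Proof of Lemma 4.** Setting $Y=X^*$ in (7) gives

$$0\le F(U^j)-f^*\le\gamma_j+\langle V^j,U^j-X^*\rangle.\tag{19}$$

At index $j+1$, this implies

$$\langle C'-B,X^*-U^+\rangle\le\gamma^+/\mu=2q\delta^2r^2.\tag{20}$$

*Step 1: monotonicity.* Since $P$ is nonexpansive and fixes $X^*$, we have $\|C'-X^*\|\le R_j$. If the center moves, then $q\le2$ and $w\ge4\delta r$. In that case (17) and (20) give

$$\begin{aligned}\|B-X^*\|^2-\|C'-X^*\|^2&=\|B-U^+\|^2-w^2+2\langle C'-B,X^*-U^+\rangle\\&\le12\delta^2r^2-w^2\le-w^2/4.\end{aligned}$$

*Step 2: two bounds on $V^+$.* Let $z=\|C'-B\|$. In (20), write $X^*-U^+=(C'-B)+(X^*-C')+(B-U^+)$. This gives
$$z^2\le z(R_j+2\delta r)+2q\delta^2r^2,$$
and so $z\le R_j+2\delta r+\sqrt{2q}\,\delta r$. Since $q\ge1$,

$$v_{j+1}=4z/q\le4R_0+14\delta r_j.\tag{21}$$

For either choice of $C^+$, we have $\langle V^+,B-C^+\rangle\le0$. With (17), this gives

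$$\langle V^{j+1},U^{j+1}-C^{j+1}\rangle\le2\delta r_j\|V^{j+1}\|.\tag{22}$$

*Step 3: the radii.* Let $j\ge1$, and apply (15) at $Y=\widehat X$. Use $\Phi(\widehat X)\le\Phi(X^*)=f^*+\mu R_j^2/2$, together with $F(U)\ge f^*$ and (22) at the previous index. We obtain

$$\|\widehat X-C+V/\mu\|^2\le R_j^2+g_j^2+(v_j+2\delta r_{j-1})^2.$$

By (21),

$$\|\widehat X-C\|\le R_0+g_j+2v_j+2\delta r_{j-1}\le9R_0+34\delta r_{j-1}.$$

Strong convexity of $\Phi$ and item 1 of Lemma 1 give $\|X-\widehat X\|\le\delta r_j/4$. Thus, at every stage,
$$w_j\le\|U^+-PX\|+\|X-C\|\le2\delta r_j+\|\widehat X-C\|.$$
For $j\ge1$, the inequality $r_{j-1}\le4r_j$ now gives $w_j\le9R_0+138\delta r_j$. Consequently

$$r_{j+1}\le r_j/4+36w_j\le r_j/2+324R_0.$$

For $j=0$, we have $w_0\le(1/2+2\delta)r_0$, so $r_1\le19r_0$. Induction proves $r_j\le\bar r$ for all $j$.

*Step 4: the error.* By (19) and (8),

$$F(U^j)-f^*\le\mu_j\big(g_j^2/2+v_j(a_j+R_j)\big)\le\mu_jr_j(r_j+R_j)/4\le\mu_jr_j\bar r.$$

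By Lemma 1 and (17), every query point of stage $j$ lies within $17r_j$ of $C^j$. All query points therefore lie within $R_0+17\bar r$ of $X^*$. $\blacksquare$

## Appendix D. Proof of Theorem 1

We first show that the penalty does not overshoot.

**Lemma 5.** For all $j$, $\rho_j\le\bar\rho:=\rho_0+136\Lambda/\delta^2$.

*Proof.* Consider a stage $j\ge1$, and let $G^-$ be the averaged gradient from stage $j-1$. Then

$$\nabla\Phi(C^j)=\big(\nabla F(C^j)-G^-\big)+V^j+\rho_jH(C^j-U^j).$$

By (8), (17) and Lemma 1, each $Y_t$ of stage $j-1$ satisfies
$$\|C^j-Y_t\|\le r_j/2+9r_{j-1}+16r_{j-1}\le101r_j.$$
These points and $C^j$ are query points. With (8), we get

$$\|\nabla\Phi(C^j)\|\le\big(101L+\mu_j/4+\rho_j/2\big)r_j.$$

The same bound holds for $j=0$, where $\nabla\Phi(C^0)=V^0$. Hence $\ell_1\le\max\{\rho_j,202L\}$. Any later increase of $\ell_t$ ends below $2L$. So $\ell\le\max\{\rho_j,808\Lambda\}$.

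Let $u$ be the common row of $U^{j+1}$. Then $|u-\bar x|\le\eta\le2\|X\|_H$. Applying (10) to each column of $\Pi X$ gives

$$\Delta\le\frac2m\sum_iL_i|u-x_i|^2\le\frac4m\sum_iL_i|x_i-\bar x|^2+4L\eta^2\le68\Lambda\|X\|_H^2.$$

Thus $\rho_{j+1}\le\max\{\rho_j,136\Lambda/\delta^2\}$. $\blacksquare$

The update of $\mu_j$ gives

$$\rho_j/\mu_j=4^j\rho_0/\mu_0.\tag{23}$$

By Lemma 5, $\rho_j$ increases to a finite limit. Hence $q_j\to1$ and $\mu_j\to0$.

**Proof of (a).** For large $j$ we have $q_j\le2$. Then either the center moves, or $\operatorname{est}(w_j)<8\delta r_j$. In both cases Lemma 4 gives

$$r_{j+1}\le(1/4+144\delta)r_j+72\sqrt{R_j^2-R_{j+1}^2}.$$

The last term tends to zero, so $r_j\to0$.

By (8) and (9), $U^j-C^j\to0$ and $F(U^j)\to f^*$. The bounded sequence $C^j$ therefore has a cluster point $X^*$ that is a consensual minimizer. Lemma 4 shows that $\|C^j-X^*\|$ is nonincreasing, so $C^j\to X^*$.

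The inner iterates converge to $X^*$ by Lemma 1. Hence the averaged gradients $G$ converge to $\nabla F(X^*)$. Since $\|V^j\|\le\mu_jr_j/4\to0$, we conclude that $D^j\to-\nabla F(X^*)$.

**Proof of (b).** In Lemma 4, take the minimizer nearest to $x^0$, so that $R_0=R$. Put $\varepsilon'=\varepsilon/\bar r^2$, and let $J$ be the first index with $\mu_J\le\varepsilon'$. By (23) and Lemma 5, $J=O(J_\varepsilon)$.

The point $U^J$ is reported, and every point reported later has $\mu_j\le\varepsilon'$. By (9), all these points have error at most $\varepsilon$. It remains to count the rounds in stages $0,\dots,J-1$.

In stage $j$ we have $\rho_j\le b_t\le2\rho_{j+1}+\mu_j$. By (3), the length $T_j$ of the inner run satisfies

$$\sqrt{\rho_j/\mu_j}\le T_j=O\Big(1+\sqrt{\rho_{j+1}/\mu_j}\Big).\tag{24}$$

For $j<J$ we have $\mu_j>\varepsilon'$. Split these stages into two groups.

- If $q_j\le2$, then $\sqrt{\rho_{j+1}/\mu_j}\le\sqrt{2\rho_j/\mu_j}$. By (23), these upper bounds double with $j$. Each is at most $\sqrt{2\bar\rho/\varepsilon'}$.
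- If $q_j>2$, then $\sqrt{\rho_{j+1}/\mu_j}\le\sqrt{\rho_{j+1}/\varepsilon'}$. From one such stage to the next, these upper bounds grow by a factor of at least $\sqrt2$. Each is at most $\sqrt{\bar\rho/\varepsilon'}$.

Both sums are geometric. Therefore

$$\sum_{j<J}T_j=O\Big(J+\bar r\sqrt{\bar\rho/\varepsilon}\Big).\tag{25}$$

By Lemma 2 with $\kappa=9/\delta+\sqrt\chi$, step (S.2) takes $O(\sqrt\chi\,\Theta^2)$ gossip rounds and $O(\Theta)$ floods. Each flood takes $O(\sqrt\chi\,\Theta)$ rounds. Adding these costs over $J$ stages proves (11). Each agent evaluates $2T_j+O(1)$ gradients in stage $j$.

**Proof of (c).** The sequence $\mu_j$ is eventually decreasing and tends to zero, so every sufficiently late $U^j$ is reported. By (23) and (24), stage $j$ ends within $M2^j$ rounds, for a constant $M$ depending on the instance. Hence, for large $k$, the point $x^k$ is the row of some $U^j$ with $k\le M2^j$. By (9), (23) and $r_j\to0$, its error is $o(4^{-j})=o(1/k^2)$. $\blacksquare$

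## Appendix E. Proof of Theorem 2

**Cost of the averages.** Let $a\in\mathbb R_+^m$ have mean $\bar a$. Then $\|\Pi a\|\le\sqrt m\,\bar a$. The stopping test of Section III is met once the entries of $P_Na$ differ by at most $\bar a/11$. By Lemma 2, each average costs $O(\sqrt\chi\,\Theta^2)$ rounds and $O(\Theta)$ floods. So the reference run obeys (11).

**Number of events.** By (23) and (24), $T_j\ge2^j\sqrt{\rho_0/\mu_0}$. The first $2^s$ ordinary rounds therefore meet $O(s+\Gamma)$ stages. Each stage has $O(\Theta)$ floods and one end of an inner run.

Over the whole run, the curvature estimate is nondecreasing and lies in $[\rho_0,\bar\rho]$. Each increase within an inner run at least doubles it, so there are $O(\Gamma)$ such increases. The stages just counted thus contain at most $E_s=O(\Theta(s+\Gamma))$ events.

Call phase $s$ *good* if $2^s\ge8d_{\mathcal G}E_s^2$. Since $d_{\mathcal G}=O(\sqrt\chi\,\Theta)$, there is $K=O(\sqrt\chi\,\Theta^3(\Theta+\Gamma)^2)$ such that every phase with $2^s\ge K/4$ is good.

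**Good phases reproduce the reference run.** We use induction on the events. While the simulation is exact, the next event has index $e\le E_s$, so $\tau_e\ge d_{\mathcal G}$. There are three cases.

- *A flood.* It lasts at least $d_{\mathcal G}$ rounds and is therefore exact.
- *An increase after iteration $t$.* All iterates through $X_t$ and $Y_{t+1}$ are correct, and no pair with a smaller index is in circulation. Within $\tau_e$ rounds, every agent learns the largest value issued with index $t$. All agents roll back in the same round and install the correct $\ell_{t+1}$. The wait in (S.3) prevents any of them from leaving the inner run earlier.
- *The end of an inner run.* No pair is issued, and all agents continue together.

Points are reported only after the wait, so no reported point depends on discarded iterations.

**Progress.** In a good phase, the events occupy at most

$$\sum_{e\le E_s}\tau_e\le\sum_{e\ge1}\frac{2^s}{4e^2}<2^{s-1}$$

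rounds. The phase therefore reproduces every report made within the first $2^{s-1}$ rounds of the reference run.

At time $k\ge K$, the last completed phase has $2^s>k/4$, so it is good. Its output is common to all agents. This output is the current reported point of the reference run at some time $k'\ge k/8$. Claims (a)–(c) now follow from Theorem 1. $\blacksquare$

## Appendix F. Proof of Corollary 1

**The probe.** We use a random start to detect the slowest mode, as in randomized eigenvalue estimation [25]. Put $\beta'=\beta/3$. Each agent draws an independent standard normal $\xi_i$ and an independent uniform $\nu_i\in(0,1)$. The agents compute

$$\widehat m=\max_i\frac1{\beta'\nu_i},\qquad h=\lceil\log_2(\widehat m/\beta')\rceil.$$

They take the first $n\in\{1,2,4,\dots\}$ for which the entries of $p_n(H)^h\xi$ differ by at most $4^{-h}\max_i|\xi_i|$. This needs only gossip and maxima.

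Let $y$ be a unit eigenvector of $H$ with eigenvalue $1/\chi$. Each of the events

$$\widehat m<m,\qquad\widehat m>m/\beta'^2,\qquad|y^\top\xi|<\beta'|\xi|/\sqrt m$$

has probability at most $\beta'$. The first has probability at most $e^{-1/\beta'}$, and the second follows from a union bound. The third uses the standard bound $\Pr(|\omega_1|\le t)\le t\sqrt m$ for $\omega$ uniform on the unit sphere of $\mathbb R^m$. Assume that none of these events occurs. Then $2^h\ge m/\beta'$ and $h=O(\log(2m/\beta))$.

If $n\ge4\sqrt\chi$, then by (5) the entries differ by at most $2\sqrt m\,16^{-h}\max_i|\xi_i|$, and the test passes. So the selected $n$ is less than $8\sqrt\chi$. The probe takes $O(\sqrt\chi\,(\Theta^2+\log(1/\beta)))$ rounds, including $O(\Theta)$ floods.

For the selected $n$,

$$p_n(1/\chi)^h\,|y^\top\xi|\le|\Pi p_n(H)^h\xi|\le\sqrt m\,4^{-h}|\xi|.$$

Hence $p_n(1/\chi)^h\le4^{-h}m/\beta'\le2^{-h}$. The lower bound in (5) then gives $n^2\ge3\chi/2$.

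**The modified method.** Put $H'=(I-p_{2n}(H))^2$. It is symmetric and annihilates $\mathbf 1$. By (5), its other eigenvalues lie in $[1/2,1]$. The constant (10) for $H'$ therefore lies in $[L/4,2L]$, and $\|\Pi X\|\le\sqrt2\|X\|_{H'}$.

Outside $\texttt{Mix}$, Appendices A, C and D use only that the penalty matrix is symmetric, lies between $0$ and $I$, and has kernel spanned by $\mathbf 1$. They thus apply to $H'$, with $\bar\rho=O(L+\rho_0)$. Equation (25) gives the gradient count. Each product with $H'$ takes $O(\sqrt\chi)$ rounds, which gives the round count. This proves Corollary 1.

**The neighbor-only version.** Use the same random draws in every phase, and keep the original $H$ in $P_N$. The quantity $\|X\|_{H'}^2=\|(I-p_{2n}(H))X\|^2$ is again an average of nonnegative local terms. The probe adds $O(\Theta)$ events. Appendix E therefore applies and gives the round count.

Phases that are not good use $O(K)$ gradients per agent in total. In a good phase, every inner iteration, whether kept or discarded, takes at least $n\ge\sqrt\chi$ rounds. So $k$ rounds contain $O(K+k/\sqrt\chi)$ gradient evaluations per agent. This proves the last assertion of Theorem 2. $\blacksquare$
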